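# A gradient projection method of arbitrary order for smooth stochastic optimal control problems with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic optimal control problems with deterministic controls, Gong, Liu, Tang, Zhao, and Zhou proved that a fully discrete gradient projection method converges with order one. Higher order is obstructed by the kinks of the constrained optimal control, of which there may be infinitely many. We remove this obstruction when the data are smooth, the control takes values in a polytope, and the gradient satisfies a one-point strong monotonicity condition. For every integer $r\ge1$ and every $\gamma>0$, we construct a fully discrete method that returns an admissible control with $O(N)$ polynomial pieces and $L^2$ error $O(N^{-r})$. In fixed dimension it uses $O(N^{1+\gamma})$ operations in the real-number model. The diffusion may be controlled and degenerate, and nothing is assumed about the switching points. Examples show that uniform grids cannot guarantee an order above $3/2$, and that for general convex constraints piecewise polynomials of fixed degree cannot guarantee an order above one.

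**Key words.** stochastic optimal control, gradient projection methods, control constraints, free-knot approximation, high order convergence

**AMS subject classifications.** 49M25, 65K10, 93E20, 41A15

## 1. Introduction

Stochastic optimal control problems (SOCPs) with deterministic controls arise when a plan must be fixed before the noise is observed. Gong, Liu, Tang, Zhao, and Zhou [7] solve them by gradient projection over step functions, with an Euler scheme for the adjoint equation. Their main result [7, Theorem 4.6] is an $O(\Delta t)$ error bound for a scalar control with values in an interval. It assumes that the gradient is Lipschitz and strongly monotone at the continuous and discrete optima, and that the optimal control is Lipschitz.

Related work falls into three groups.

1. *First order methods for SOCPs.* These include a discrete maximum principle [10], a batch stochastic gradient method [17], and an extension to an expected state constraint [18].
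2. *Second order methods for SOCPs.* Fu, Zhao, and Zhou [6] report order two for a quasi-Newton iteration with a more accurate adjoint solver. This is the highest order we know of for the present problem.
3. *Constrained deterministic problems.* Runge–Kutta schemes reach order two if the derivative of the control has bounded variation [5], and essentially order three has been obtained for a parabolic problem [16]. The estimates for Gauss collocation are limited by the Sobolev regularity of the solution [9]. Higher rates have been observed with movable meshes [15].

The obstacle is that the optimal control is in general only Lipschitz, however smooth the data are. Moreover, its kinks may accumulate, so they cannot all be made mesh points.

In this work we prove that every order is nevertheless attainable. Suppose that the data are smooth, the constraint set is a polytope, and the monotonicity condition (3) below holds. Theorem 4.6 then gives admissible iterates with $O(N)$ pieces and

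$$\|u^i-u^*\|\le C(2^{-i}+N^{-r})$$

for any prescribed $r$, at almost linear cost in $N$. Thus accuracy $\varepsilon$ costs $O(\varepsilon^{-\eta})$ operations for every $\eta>0$. By comparison, one gradient evaluation in [7] costs of order $\varepsilon^{-2}$ in one space dimension. We assume neither regularity of $u^*$, nor strict complementarity, nor ellipticity. The price is more smoothness of the data than in [7].

The main step is Theorem 4.3: despite its kinks, $u^*$ is approximated to every order by piecewise polynomials with free knots. We combine this with a gradient solver of arbitrary order and a coarsening step.

Several tools are borrowed. Projecting a polynomial without interpolating it again follows Hinze [11]. Alternating a contraction with coarsening is due to Cohen, Dahmen, and DeVore [3]. Partitions with balanced local errors are classical [4], and our limiter is modeled on that of Cockburn and Shu [2].

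Section 2 states the problem and section 3 describes the method. The error estimates are proved in section 4. Section 5 contains examples, and section 6 concludes.

## 2. Problem setup

Let $W$ be a finite dimensional Brownian motion, and let $\mathcal C\subset\mathbb R^m$ be a nonempty bounded convex polyhedron. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $U=L^2(0,T;\mathbb R^m)$, and put $K=\{u\in U: u(t)\in\mathcal C\text{ a.e.}\}$. The state $x^u_t\in\mathbb R^d$ solves

$$dx^u_t=b(x_t^u,u(t))\,dt+\sigma(x_t^u,u(t))\,dW_t,\qquad x^u_0=0,\tag{1}$$

where the initial point has been translated to the origin. We minimize over $K$ the cost

$$J(u)=\mathbb E\Big[\int_0^T\ell(x_t^u,u(t))\,dt+k(x_T^u)\Big].\tag{2}$$

**Assumption 2.1.** The functions $b,\sigma,\ell$ of $(x,a)\in\mathbb R^d\times\mathbb R^m$ and the function $k$ of $x$ are $C^\infty$. There is $\mu\ge0$ such that, for all multi-indices $\alpha,\beta$ and for $a$ in any bounded set:

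- $\partial_x^\alpha\partial_a^\beta b$ and $\partial_x^\alpha\partial_a^\beta\sigma$ are bounded if $|\alpha|\ge1$;
- $|\partial_x^\alpha\partial_a^\beta\ell|+|\partial_x^\alpha k|\le C_{\alpha\beta}(1+|x|)^\mu$.

Let $J'(u)\in U$ denote the gradient, which is identified in Lemma 3.2.

**Assumption 2.2.** There are $u^*\in K$ and $c>0$ such that

$$(J'(v),v-u^*)\ge c\|v-u^*\|^2\qquad\forall v\in K.\tag{3}$$

Integrating along segments gives $J(v)-J(u^*)\ge\frac c2\|v-u^*\|^2$, so $u^*$ is the unique minimizer. Condition (3) follows by adding the optimality condition to the monotonicity hypothesis at $u^*$ in [7, Theorem 3.1]. We do not need the other hypotheses on $J'$ made there.

Time-dependent data are covered by treating time as a state variable. An unbounded polyhedron can be intersected with a box that contains the range of $u^*$, if such a box is known.

We count as one operation an arithmetic operation or comparison of reals, an evaluation of a derivative of the data or of a fixed cutoff function, and the computation of the real roots of a polynomial of bounded degree. Remark 4.7 shows how to avoid the last of these. Piecewise polynomials may jump, and their values at knots are ignored. Constants $C$ never depend on $N$ or on the iteration index $i$.

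## 3. The gradient projection method

Fix an integer $r\ge1$. For $N\ge2$ put $\Delta t=T/N$ and $t_n=n\Delta t$. Let $\Sigma_N$ be the set of piecewise polynomials of degree at most $r-1$ with at most $N$ pieces and arbitrary knots.

The projection $P_K$ acts pointwise through $P_{\mathcal C}$. The space $\mathbb R^m$ is covered by the finitely many polyhedra $F+N_F$, where $F$ is a face of $\mathcal C$ (possibly $\mathcal C$ itself) and $N_F$ is its normal cone. On $F+N_F$, the map $P_{\mathcal C}$ is the orthogonal projection onto the affine hull of $F$.

To project a polynomial $w$, compose it with the affine functions that define these polyhedra, and cut at the roots of the resulting nonzero polynomials. This yields the following fact.

**(P)** If $w$ is a polynomial of bounded degree on an interval, then $P_{\mathcal C}w$ has a bounded number of polynomial pieces, computable in $O(1)$ operations. On each piece $|(P_{\mathcal C}w)^{(j)}|\le|w^{(j)}|$ for all $j\ge1$.

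Repeated projection creates more and more knots. We remove them with an operator $\mathcal Q_N$, defined for $v\in K$ in three steps.

**(C1) Coarsening.** Let $E(I)$ be the squared $L^2(I)$ distance from $v$ to the polynomials of degree at most $r-1$. It is continuous and monotone in the endpoints of $I$.

A *sweep at level* $\lambda$ starts at $s_0=0$. If $E([s_j,T])\le\lambda$, it sets $s_{j+1}=T$ and stops. Otherwise it chooses $s_{j+1}$ with $E([s_j,s_{j+1}])=\lambda$. The sweep fails, and is abandoned, if $2N$ intervals do not reach $T$.

Try $\lambda=2^lN^{-2r-1}$ for $l=0,1,\dots$ until a sweep succeeds. Let $\mathcal Rv$ be the best approximation of degree at most $r-1$ on each of its intervals.

**(C2) Limiting.** Add the knots $t_n$. On each resulting piece $I$, let $\bar w$ be the mean of $w=\mathcal Rv$. If $\|w-\bar w\|^2_{L^2(I)}>|I|/N$, replace $w$ by $\bar w$ there.

**(C3) Projection.** Apply $P_K$, and call the result $\mathcal Q_Nv$.

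Let $J_N'$ be an approximate gradient, $\rho>0$ a step size, and $\kappa$ a positive integer. One cycle of the method is

$$v^{i,0}=u^i,\qquad v^{i,j+1}=P_K\big(v^{i,j}-\rho J_N'(v^{i,j})\big)\quad(0\le j<\kappa),\qquad u^{i+1}=\mathcal Q_Nv^{i,\kappa}.\tag{4}$$

Its accuracy is governed by

$$\epsilon_N=\sup_{i\ge0,\ j<\kappa}\|J'(v^{i,j})-J'_N(v^{i,j})\|,\qquad e_N=\inf_{g\in\Sigma_N}\|u^*-g\|.$$

**Theorem 3.1.** *Let Assumption 2.2 hold. Suppose that $J'$ is $L$-Lipschitz on $K$ and that $u^*$ is $\Lambda$-Lipschitz. Choose*

$$0<\rho\le c/L^2,\qquad(1+\rho c)^{\kappa/2}\ge8.\tag{5}$$

*Then, for $u^0\in K$ and $N\ge4T^2\Lambda^2$,*

$$\|u^i-u^*\|\le2^{-i}\|u^0-u^*\|+C(\epsilon_N+e_N+N^{-r}).$$

*Proof.* Let $u\in K$ and $w=P_K(u-\rho J'(u))$. The projection inequality and (3) give

$$(u-w,w-u^*)\ge\rho(J'(u),w-u^*)\ge\rho c\|w-u^*\|^2-\rho L\|u-w\|\,\|w-u^*\|.$$

Expanding $\|(u-w)+(w-u^*)\|^2$, we obtain

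$$\|u-u^*\|^2\ge(1+2\rho c-\rho^2L^2)\|w-u^*\|^2\ge(1+\rho c)\|w-u^*\|^2.$$

Since $P_K$ is nonexpansive, it follows that

$$\|v^{i,\kappa}-u^*\|\le\tfrac18\|u^i-u^*\|+\kappa\rho\,\epsilon_N.\tag{6}$$

Now let $v\in K$ and $g\in\Sigma_N$, and let $\lambda$ be the successful level in (C1). Then $\|v-\mathcal Rv\|^2\le2N\lambda$. If $l=0$, this is $2N^{-2r}$. If $l>0$, the preceding sweep produced $2N$ intervals with $E=\lambda/2$. At least $N$ of them have no knot of $g$ in their interior, so $N\lambda/2\le\|v-g\|^2$. In both cases $\|v-\mathcal Rv\|\le2\|v-g\|+\sqrt2N^{-r}$. Hence

$$\|\mathcal Rv-u^*\|\le3\|v-u^*\|+2e_N+\sqrt2N^{-r}.\tag{7}$$

Suppose that the limiter acts on a piece $I$. With norms in $L^2(I)$,

$$\|u^*-\bar u^*\|\le\Lambda\Delta t\,|I|^{1/2}\le\tfrac12(|I|/N)^{1/2}\le\tfrac12\|w-\bar w\|.$$

Therefore $\|(w-\bar w)-(u^*-\bar u^*)\|\ge\|u^*-\bar u^*\|$. Constants are orthogonal to functions of mean zero, so $\|\bar w-u^*\|\le\|w-u^*\|$.

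Thus (C2) does not increase the error, and neither does (C3). By (6) and (7),

$$\|u^{i+1}-u^*\|\le\tfrac12\|u^i-u^*\|+C(\epsilon_N+e_N+N^{-r}),$$

and the claim follows by iteration. ∎

### 3.1. The representation of $J'(u)$

Write $\ell_a=\ell(\cdot,a)$ and

$$\mathcal L_a\varphi=b(\cdot,a)\cdot\nabla\varphi+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(\cdot,a)\nabla^2\varphi\big),\qquad\|\varphi\|_{n,\omega}=\max_{|\alpha|\le n}\sup_x\frac{|\partial^\alpha\varphi(x)|}{(1+|x|)^\omega}.$$

For $u\in K$ define

$$\mathcal P^u_{s,t}\varphi(x)=\mathbb E[\varphi(x^u_t)\mid x^u_s=x],\qquad V^u(t)=\mathcal P^u_{t,T}k+\int_t^T\mathcal P^u_{t,s}\ell_{u(s)}\,ds.$$

We use two standard consequences of the smooth dependence of (1) on its initial point [12, 13]. For smooth $\varphi$ whose derivatives grow polynomially,

$$\|\mathcal P^u_{s,t}\varphi\|_{n,\omega}\le C\|\varphi\|_{n,\omega},\qquad\partial_s\mathcal P^u_{s,t}\varphi=-\mathcal L_{u(s)}\mathcal P^u_{s,t}\varphi.\tag{8}$$

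Here $C$ depends only on $n,\omega,T$, the dimensions, and the bounds on $b,\sigma$. The equation holds in integrated form. It is classical for step functions $u$, and the uniform bounds let it pass to all $u\in K$.

In particular, $\|V^u(t)\|_{n,\mu}\le C_n$ and $\partial_tV^u=-\mathcal L_{u(t)}V^u-\ell_{u(t)}$.

Consider two problems of this form, the second marked by tildes. Itô's formula for $V(s,\tilde x_s)$ gives

$$V(t)-\tilde V(t)=\tilde{\mathcal P}_{t,T}(k-\tilde k)+\int_t^T\tilde{\mathcal P}_{t,s}\big[(\mathcal L_s-\tilde{\mathcal L}_s)V(s)+\ell_s-\tilde\ell_s\big]ds,\tag{9}$$

where the subscript $s$ means evaluation at the respective control at time $s$. With zero running costs, (9) also compares $\mathcal P\varphi$ with $\tilde{\mathcal P}\varphi$.

For $a\in\mathbb R^m$ set

$$G^u(t,a)=\mathcal P^u_{0,t}\big[(\partial_a\mathcal L_a)V^u(t)+\partial_a\ell_a\big](0)\in\mathbb R^m.$$

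**Lemma 3.2.** *Under Assumption 2.1 the following hold uniformly in $u,v\in K$.*

(i) *There are functions $G^u_j(t,a_0,\dots,a_j)$, $j\ge0$, with $G_0^u=G^u$. They are smooth in $(a_0,\dots,a_j)$, each such derivative is bounded on bounded sets uniformly in $t$, and in integrated form*

$$\partial_tG^u_j(t,a_0,\dots,a_j)=G^u_{j+1}(t,a_0,\dots,a_j,u(t)).\tag{10}$$

(ii) *For $a\in\mathcal C$, $|G^u(t,a)-G^v(t,a)|\le C\|u-v\|_{L^1}$.*

(iii) *The gradient is $J'(u)(t)=G^u(t,u(t))$. It is Lipschitz on $K$, and*

$$|J(v)-J(u)-(J'(u),v-u)|\le C\|v-u\|^2.$$

*Proof.* (i) Start from $\mathcal D_0=\partial_a\mathcal L_{a_0}$ and $f_0=\partial_a\ell_{a_0}$, and put

$$\mathcal D_{j+1}=\mathcal L_{a_{j+1}}\mathcal D_j-\mathcal D_j\mathcal L_{a_{j+1}},\qquad f_{j+1}=\mathcal L_{a_{j+1}}f_j-\mathcal D_j\ell_{a_{j+1}}.$$

Define $G_j^u=\mathcal P^u_{0,t}[\mathcal D_jV^u(t)+f_j](0)$. The bounds follow from (8). Itô's formula and the equation for $V^u$ give (10).

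(ii) By (8) and (9),

$$\|V^u(t)-V^v(t)\|_{2,\mu+2}\le C\|u-v\|_{L^1},\qquad|(\mathcal P^u_{0,t}-\mathcal P^v_{0,t})\varphi(0)|\le C\|u-v\|_{L^1}\|\varphi\|_{2,\mu+2}.$$

Insert these in the definition of $G^u$.

(iii) Formula (9) at $t=0$ reads

$$J(v)-J(u)=\int_0^T\mathcal P^v_{0,s}\big[(\mathcal L_{v(s)}-\mathcal L_{u(s)})V^u(s)+\ell_{v(s)}-\ell_{u(s)}\big](0)\,ds.$$

Replacing $\mathcal P^v$ by $\mathcal P^u$ changes the right side by $O(\|v-u\|_{L^1}^2)$. Taylor expansion in $a$ then gives the gradient and the remainder bound. The Lipschitz property follows from (i) and (ii). ∎

This is formula (20) of [7], with adjoint pair $p_t=\nabla V^u(t,x_t^u)$ and $q_t=\nabla^2V^u(t,x_t^u)\,\sigma(x_t^u,u(t))$.

### 3.2. Numerical approximation of the gradient

Choose $0<\theta\le1/(d+\mu+8)$ and an integer $M$ with $2M\ge r/\theta+d+\mu+6$. Put

$$h=N^{-\theta},\qquad\zeta=N^{-1/(2r)},\qquad\nu=2r^2-1,\qquad\nu'=2r(r+2)-1.$$

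These choices give

$$\zeta^{\nu+1}=N^{-r},\qquad\zeta^{\nu'+1}=N^{-r-2},\qquad\Delta t\,h^{-4}\le T\zeta,\qquad h^{-d-\mu-4}\le N.\tag{11}$$

**Truncation.** Fix a smooth function $\chi$ that equals one for $|x|\le1$ and is supported in $|x|<2$. Multiply $b,\sigma,\ell,k$ by $\chi(hx)$, and mark the resulting objects by tildes. They satisfy Assumption 2.1 uniformly in $h\le1$.

**Discretization in space.** Let $\tilde\sigma_l$ be the columns of $\tilde\sigma$. The product rule gives

$$\tilde{\mathcal L}_a\varphi=\tfrac12\sum_l\tilde\sigma_l\cdot\nabla\operatorname{div}(\tilde\sigma_l\varphi)+\tfrac12\big(\bar b\cdot\nabla\varphi+\operatorname{div}(\bar b\varphi)\big)+\bar c\,\varphi,\tag{12}$$

where

$$\bar b=\tilde b-\tfrac12\operatorname{div}(\tilde\sigma\tilde\sigma^\top),\qquad\bar c=-\tfrac12\operatorname{div}\tilde b+\tfrac14\sum_l\Big((\operatorname{div}\tilde\sigma_l)^2+\operatorname{tr}\big((\nabla\tilde\sigma_l)^2\big)\Big).$$

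The function $\bar c$ contains only first derivatives, so it is bounded uniformly in $h$. Rearrangements of this kind are familiar from energy estimates for Fokker–Planck equations [14].

On $h\mathbb Z^d$, let $D_1,\dots,D_d$ be the central differences of order $2M$ for the first derivatives. They are skew-symmetric and reach $M$ grid points to each side. Define the matrix $A_a$ by replacing the derivatives in (12) with these differences, while keeping $\bar b$ and $\bar c$ exact.

The nonzero rows and columns of $A_a$ lie in

$$\mathbb G=\{x\in h\mathbb Z^d:|x|\le2/h+Mh\},\qquad\#\mathbb G\le Ch^{-2d}.$$

We regard functions of $x$ as vectors on $\mathbb G$, with the unweighted Euclidean norm $|\cdot|_2$. The semidiscrete equations are

$$\dot y=-A_{u(t)}y-\tilde\ell_{u(t)},\quad y(T)=\tilde k;\qquad\dot z=A_{u(t)}^\top z,\quad z(0)=\mathbf e_0,\tag{13}$$

where $\mathbf e_0$ is the unit vector at the origin. The semidiscrete gradient is

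$$g_h(t)=z(t)^\top\big(\partial_aA_{u(t)}\,y(t)+\partial_a\tilde\ell_{u(t)}\big).\tag{14}$$

**Discretization in time.** Let $u$ be piecewise polynomial, and divide each piece into $\nu$ equal steps. Solve (13) on these steps by the Taylor method of degree $\nu'$, backward for $y$ and forward for $z$.

Insert the computed values in (14) at the $\nu+1$ nodes of each piece, using the polynomial of that piece for $u$. Define $J_N'(u)$ on the piece as the interpolant of degree $\nu$ of these values.

### 3.3. Summary of the method

**Algorithm 1.** Take $u^0$ equal to a constant in $\mathcal C$ on the partition $\{t_n\}$. For $i=0,1,\dots$:

1. Starting from $u^i$, repeat $\kappa$ times: compute $J_N'$ as in section 3.2, and take the projected step in (4) using (P).
2. Apply (C1)–(C3) to obtain $u^{i+1}$.

In step 1 all existing knots are kept.

## 4. Error estimates

Assumptions 2.1 and 2.2 hold throughout this section. In view of Theorem 3.1, we must bound $e_N$ and $\epsilon_N$.

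### 4.1. Free-knot approximation of the optimal control

Write $G=G^{u^*}$ and $G_j=G_j^{u^*}$. For a face $F$ of $\mathcal C$, let $E_F$ be the linear space parallel to $F$, and let $\Pi_F$ be the orthogonal projection onto $E_F$. The first lemma is a regularity result of a classical type; compare [8].

**Lemma 4.1.** *The control $u^*$ has a Lipschitz representative. If $u^*(t)$ lies in the relative interior of a face $F$, then*

$$\Pi_FG(t,u^*(t))=0,\qquad\xi\cdot\partial_aG(t,u^*(t))\,\xi\ge c|\xi|^2\quad\forall\xi\in E_F.\tag{15}$$

*Proof.* Let $t\in(0,T)$ be a Lebesgue point of $u^*$ and let $a\in\mathcal C$. In (3) take $v=a$ on $[t,t+\tau]$ and $v=u^*$ elsewhere. On this interval $J'(v)=G(t,a)+O(\tau)$ by Lemma 3.2. Dividing by $\tau$ and letting $\tau\to0$ gives

$$G(t,a)\cdot(a-u^*(t))\ge c|a-u^*(t)|^2.\tag{16}$$

Letting $a$ tend to $u^*(t)$ along segments, we get $G(t,u^*(t))\cdot(a-u^*(t))\ge0$ for all $a\in\mathcal C$. For two Lebesgue points $s,t$, these two inequalities and (10) yield

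$$c|u^*(s)-u^*(t)|^2\le\big(G(t,u^*(s))-G(s,u^*(s))\big)\cdot(u^*(s)-u^*(t))\le C|t-s|\,|u^*(s)-u^*(t)|.$$

So $u^*$ has a Lipschitz representative, and (16) extends to all $t$. To obtain (15), insert $a=u^*(t)\pm\tau\xi$ in (16) and expand in $\tau$. ∎

The next lemma lets us avoid counting switching points.

**Lemma 4.2.** *Let $f$ be a continuous vector function on an open interval, and let $w_1,\dots,w_Q$ be polynomials of degree at most $n$. Suppose that $\min_j|f(t)-w_j(t)|\le\varepsilon$ for all $t$. Then at most $nQ^2$ points cut the interval into open pieces, on each of which $|f-w_j|\le2Q\varepsilon$ for a single index $j$.*

*Proof.* Cut at the zeros of those polynomials $|w_j-w_l|^2-4\varepsilon^2$ that do not vanish identically. On a resulting piece, each pair satisfies either $|w_j-w_l|\le2\varepsilon$ throughout or $|w_j-w_l|>2\varepsilon$ throughout. Form the graph that joins $j$ and $l$ in the first case.

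For each connected component $S$ of this graph, consider the set of $t$ in the piece with $\min_{j\in S}|f(t)-w_j(t)|\le\varepsilon$. These finitely many sets are relatively closed, are pairwise disjoint, and cover the piece. By connectedness, one of them is the whole piece. Every $j$ in that component satisfies $|f-w_j|\le\varepsilon+2(Q-1)\varepsilon$. ∎

**Theorem 4.3.** *For every $r\ge1$ there is $C$ such that, for every $N\geq 1$, some $g\in\Sigma_N$ satisfies $\|u^*-g\|_{L^\infty}\le CN^{-r}$.*

*Proof.* Let $I=[s,s+\tau]\subset[0,T]$. All constants below are independent of $I$.

Write $f\in\mathcal A_n$ if $|f-g|\le C\tau^n$ on $I$ for some piecewise polynomial $g$ with at most $C$ pieces, each a polynomial in $t-s$ of degree less than $n$ with coefficients bounded by $C$. We use three elementary rules.

- The class $\mathcal A_n$ is closed under sums, products, and perturbations of size $O(\tau^n)$. For products, discard the powers $(t-s)^j$ with $j\ge n$.
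- A primitive of a function in $\mathcal A_n$ with bounded initial value belongs to $\mathcal A_{n+1}$.
- The approximant $g$ itself belongs to $\mathcal A_{n+1}$.

Put $\bar a=u^*(s)$, so that $|u^*-\bar a|\le C\tau$ on $I$. For a multi-index $\beta$ in $(a_0,\dots,a_j)$, let

$$\Gamma_{j,\beta}(t)=\partial^\beta G_j(t,\bar a,\dots,\bar a).$$

We prove by induction on $n$ that $u^*$ and all $\Gamma_{j,\beta}$ belong to $\mathcal A_n$, with constants that may depend on $n,j,\beta$. For $n=1$ this holds because these functions are bounded and Lipschitz. Assume that it holds for some $n\ge1$.

*Step 1: the coefficients gain one order.* By (10) and Taylor expansion in the last argument,

$$\dot\Gamma_{j,\beta}(t)=\sum_{|\alpha|<n}\frac1{\alpha!}\Gamma_{j+1,(\beta,\alpha)}(t)\,(u^*(t)-\bar a)^\alpha+O(\tau^n).$$

The right side is in $\mathcal A_n$, so $\Gamma_{j,\beta}\in\mathcal A_{n+1}$. Expanding $G(t,\cdot)$ about $\bar a$ to degree $n$, we conclude that

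$$w\in\mathcal A_{n+1},\quad|w-\bar a|\le C\tau\qquad\Longrightarrow\qquad G(\cdot,w(\cdot))\in\mathcal A_{n+1}.\tag{17}$$

*Step 2: a Newton step on each face.* Let $g$ be the approximant of $u^*\in\mathcal A_n$. For each face $F$ whose relative interior is visited by $u^*$ on $I$, choose one such time $t_F$. Put

$$a_F=u^*(t_F),\qquad H_F=\Pi_F\,\partial_aG(t_F,a_F)\big|_{E_F}.$$

By (15), $H_F$ is invertible on $E_F$ and $\|H_F^{-1}\|\le1/c$. Define on all of $I$

$$g_F=a_F+\Pi_F(g-a_F),\qquad w_F(t)=g_F(t)-H_F^{-1}\Pi_FG(t,g_F(t)).$$

For a vertex this means $w_F=a_F$. Since $g_F\in\mathcal A_{n+1}$ and $|g_F-\bar a|\le C\tau$, (17) shows that $w_F\in\mathcal A_{n+1}$.

Suppose that $u^*(t)$ lies in the relative interior of $F$. Then

$$e:=g_F(t)-u^*(t)=\Pi_F(g(t)-u^*(t))\in E_F,\qquad|e|\le C\tau^n.$$

The function $\partial_aG$ is Lipschitz in $(t,a)$ on bounded sets. Hence (15) gives

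$$\Pi_FG(t,g_F(t))=\Pi_F\big(G(t,g_F(t))-G(t,u^*(t))\big)=H_Fe+O(\tau|e|).$$

Therefore $|w_F(t)-u^*(t)|\le C\tau^{n+1}$.

*Step 3: selection.* Every point of $\mathcal C$ lies in the relative interior of a face. So $\min_F|u^*-w_F|\le C\tau^{n+1}$ on $I$. Replace each $w_F$ by its piecewise polynomial approximant, and apply Lemma 4.2 on each interval of the common partition. The number of faces is fixed, so $u^*\in\mathcal A_{n+1}$. This completes the induction.

Finally take $n=r$, and let $Q_r$ bound the number of pieces. For $N\ge Q_r$, divide $[0,T]$ into $\lfloor N/Q_r\rfloor$ equal intervals and use the approximant on each. The finitely many smaller $N$ are covered by enlarging $C$. ∎

### 4.2. The error of the discrete gradient

**Lemma 4.4.** *Uniformly in $u\in K$, $\|J'(u)-g_h\|_{L^\infty}\le CN^{-r}$.*

*Proof.* Fix $t$, omit the superscript $u$, and put

$$\varphi=(\partial_a\mathcal L_{u(t)})V(t)+\partial_a\ell_{u(t)}.$$

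Let $\tilde\varphi$ be its analogue for the truncated problem.

*Truncation.* Let $\omega'=r/\theta$. If $f$ vanishes for $|x|\le1/h$, then

$$\|f\|_{n,\omega+\omega'}\le h^{\omega'}\|f\|_{n,\omega}=N^{-r}\|f\|_{n,\omega}.$$

This applies to every difference between the original and truncated data. Hence (8) and (9) give, in turn,

$$\|V-\tilde V\|_{2,\mu+2+\omega'}\le CN^{-r},\qquad\|\varphi-\tilde\varphi\|_{0,\mu+4+\omega'}\le CN^{-r},\qquad|(\mathcal P_{0,t}-\tilde{\mathcal P}_{0,t})\varphi(0)|\le CN^{-r}.$$

It follows that $|J'(u)(t)-\tilde{\mathcal P}_{0,t}\tilde\varphi(0)|\le CN^{-r}$.

*Stability.* Let $S_l\psi=\sum_jD_j(\tilde\sigma_{jl}\psi)$. The first term of $A_a$ is $-\frac12\sum_lS_l^\top S_l$, and the second is skew-symmetric. All derivatives of $\tilde\sigma$ and $\bar b$, including those of order zero, are $O(h^{-1})$. Thus, for $a\in\mathcal C$,

$$\psi^\top A_a\psi\le C|\psi|_2^2,\qquad\|\partial_a^\beta A_a\|\le C_\beta h^{-4}.\tag{18}$$

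The first bound shows that both propagators in (13), over a time $\tau$ in the direction of integration, have norm at most $e^{C\tau}$. In particular $|z|_2\le C$ and $|y|_2\le Ch^{-d-\mu}$.

*Consistency.* Taylor's formula bounds $(D_j-\partial_j)f$ and $(D_jD_l-\partial_j\partial_l)f$ by $Ch^{2M}\|f\|_{2M+2,0}$. Let $\psi$ be supported in $|x|\le2/h$. The coefficients in (12) contribute a factor $h^{-2}$, the weight contributes $h^{-\omega}$, and summation over $\mathbb G$ contributes $h^{-d}$. Hence

$$|(A_a-\tilde{\mathcal L}_a)\psi|_2+|\partial_a(A_a-\tilde{\mathcal L}_a)\psi|_2\le Ch^{2M-2-\omega-d}\|\psi\|_{2M+2,\omega}.\tag{19}$$

The truncated process does not move outside that ball. So (19) applies to $\tilde V$ with $\omega=\mu$, and to $\tilde{\mathcal P}_{s,t}\tilde\varphi$ with $\omega=\mu+2$.

Stability now gives $|y-\tilde V|_2\le Ch^{2M-2-\mu-d}$. With (18) and (19), this implies

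$$|g_h(t)-z(t)^\top\tilde\varphi|\le Ch^{2M-6-\mu-d}.$$

Differentiating $z(s)^\top\tilde{\mathcal P}_{s,t}\tilde\varphi$ in $s$, we also have

$$z(t)^\top\tilde\varphi-\tilde{\mathcal P}_{0,t}\tilde\varphi(0)=\int_0^tz(s)^\top(A_{u(s)}-\tilde{\mathcal L}_{u(s)})\tilde{\mathcal P}_{s,t}\tilde\varphi\,ds=O(h^{2M-4-\mu-d}).$$

Both errors are $O(N^{-r})$ by the choice of $M$. ∎

For the time discretization we need a class of controls that the iteration preserves. Let $K_N(B)$ consist of those $u\in K$, together with a partition into at most $BN$ intervals $I$, such that on each $I$ the function $u$ is a polynomial of degree at most $\nu$ and

$$|I|\le\Delta t,\qquad|I|^j\sup_I|u^{(j)}|\le B\zeta^j\quad(j\ge1).\tag{20}$$

Condition (20) is inherited by subintervals.

**Lemma 4.5.** *For each $B$ there are $C_B$ and $B'$, independent of $N$, such that every $u\in K_N(B)$ satisfies*

$$\|J'(u)-J_N'(u)\|_{L^\infty}\le C_BN^{-r},\qquad P_K(u-\rho J_N'(u))\in K_N(B').$$

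*Moreover, there is $B_0$, independent of $N$, such that $\mathcal Q_Nv\in K_N(B_0)$ for all $v\in K$.*

*Proof.* Constants may depend on $B$. Fix a piece $I$ of $u$.

*Nodal values.* Put $R=h^{-d-\mu}$. The chain rule, (11), (18), and (20) give, for $0\le j\le\nu'$,

$$|I|^{j+1}\Big\|\frac{d^j}{dt^j}A_{u(t)}\Big\|\le C\zeta^{j+1},\qquad|I|^{j+1}\Big|\frac{d^j}{dt^j}\tilde\ell_{u(t)}\Big|_2\le C\zeta^{j+1}R.$$

By Leibniz's rule and induction, any solution $w$ of the first differential equation in (13) satisfies

$$|I|^j|w^{(j)}(t)|_2\le C\zeta^j(|w(t)|_2+R),\qquad1\le j\le\nu'+1.$$

Therefore a Taylor step that starts from a computed value $Y$ has local error at most $CN^{-r-2}(|Y|_2+R)$.

Let $\varepsilon_n$ be the global error after $n$ steps and $\tau_n$ the length of the next step. Since $|y|_2\le CR$, stability gives

$$\varepsilon_{n+1}\le(e^{C\tau_n}+CN^{-r-2})\,\varepsilon_n+CN^{-r-2}R.$$

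There are $O(N)$ steps, so the error in $y$ is $O(N^{-r-1}R)$. In the same way, the error in $z$ is $O(N^{-r-1})$.

The resulting error in (14) is $O(N^{-r-1}h^{-4}R)$, which is $O(N^{-r})$ by (11). By Lemma 4.4, the computed nodal values are within $CN^{-r}$ of $J'(u)$.

*Interpolation.* Differentiate $J'(u)(t)=G^u(t,u(t))$ on $I$, using (10). The $j$th derivative is a finite sum of terms of the form

$$(\text{bounded factor})\cdot u^{(j_1)}\cdots u^{(j_l)},\qquad l\ge0,\quad j_1+\dots+j_l\le j.$$

Since $|I|\le T\zeta$, (20) implies

$$|I|^j\sup_I\Big|\frac{d^j}{dt^j}J'(u)\Big|\le C\zeta^j,\qquad1\le j\le\nu+1.\tag{21}$$

So a Taylor polynomial $w$ of $J'(u)$ of degree $\nu$ approximates it on $I$ within $C\zeta^{\nu+1}=CN^{-r}$. Interpolation at $\nu+1$ equidistant nodes is bounded and reproduces $w$. Hence $|J_N'(u)-w|\le CN^{-r}$ on $I$, which proves the error bound.

*Invariance.* Apply Markov's inequality to the polynomial $J_N'(u)-w$, and use (21) for $w$. This gives

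$$|I|^j\sup_I\Big|\frac{d^j}{dt^j}J_N'(u)\Big|\le C\zeta^j+C\zeta^{\nu+1}\le C\zeta^j,\qquad1\le j\le\nu.$$

Thus $u-\rho J_N'(u)$ satisfies (20) with a new constant. By (P), its projection lies in $K_N(B')$.

Finally, after (C2) there are at most $3N$ pieces, each of length at most $\Delta t$. On each of them $\|w-\bar w\|_{L^2(I)}^2\le|I|/N$. Equivalence of norms on polynomials gives

$$|I|^j\sup_I|w^{(j)}|\le CN^{-1/2}=C\zeta^r\le C\zeta^j,\qquad1\le j\le r-1,$$

and all higher derivatives vanish. Another application of (P) completes the proof. ∎

### 4.3. The main estimate

**Theorem 4.6.** *Let $\mathcal C$ be a convex polytope, and let Assumptions 2.1 and 2.2 hold. Given an integer $r\ge1$ and $\gamma>0$, choose $\theta$ as in section 3.2 with $2d\theta<\gamma$. Choose $\rho,\kappa$ as in (5), where $L$ is a Lipschitz constant of $J'$ on $K$. Then there is $C$, independent of $N\ge2$ and $i\ge0$, such that Algorithm 1 has the following properties.*

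(a) *The control $u^i$ is admissible, has at most $CN$ polynomial pieces of degree at most $r-1$, and satisfies*

$$\|u^i-u^*\|\le C(2^{-i}+N^{-r}).$$

(b) *After one further projected step, the cost converges with twice the order:*

$$0\le J(v^{i,1})-J(u^*)\le C(4^{-i}+N^{-2r}).$$

(c) *The first $\lceil r\log_2N\rceil$ cycles take at most $CN^{1+\gamma}$ operations.*

*Consequently, for every $\eta>0$, an admissible control with $L^2$ error at most $\varepsilon$ can be computed in $O(\varepsilon^{-\eta})$ operations.*

*Proof.* (a) Enlarging $B_0$ if necessary, every $u^i$ lies in $K_N(B_0)$. Applying Lemma 4.5 $\kappa$ times, we find one constant $B$, independent of $i$ and $N$, with $v^{i,j}\in K_N(B)$ for all $j\le\kappa$. Hence $\epsilon_N\le CN^{-r}$.

Theorem 4.3 gives $e_N\le CN^{-r}$. Lemmas 3.2 and 4.1 supply the two Lipschitz hypotheses of Theorem 3.1, which proves the estimate for $N\ge4T^2\Lambda^2$. For smaller $N$ it holds because $K$ is bounded. The degree bound follows from (C1)–(C3) and (P).

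(b) Put $u=u^i$ and $v=v^{i,1}$. By (a) and the one-step estimate in the proof of Theorem 3.1, both $\|v-u^*\|$ and $\|u-v\|$ are $O(2^{-i}+N^{-r})$. The projection inequality gives

$$\rho(J_N'(u),v-u^*)\le(u-v,v-u^*).$$

Together with Lemma 3.2(iii), this yields

$$
\begin{aligned}
J(v)-J(u^*)&\le(J'(v),v-u^*)+C\|v-u^*\|^2\\
&\le\big((L+\rho^{-1})\|u-v\|+\epsilon_N\big)\|v-u^*\|+C\|v-u^*\|^2,
\end{aligned}
$$

which proves (b).

(c) Each row of $A_a$ has a bounded number of nonzero entries. A gradient evaluation therefore takes $O(N\,\#\mathbb G)=O(N^{1+2d\theta})$ operations. Projection and limiting take $O(N)$.

In a sweep of (C1), accumulate the integrals of $|v|^2$ and of $t^jv$, $j<r$, from left to right. On each piece of $v$, the function $t\mapsto E([s,t])$ is then a known rational function of bounded degree. Hence a sweep takes $O(N)$ operations. It succeeds once $\lambda\ge\|v\|^2$, so $O(\log N)$ sweeps suffice. The total for $O(\log N)$ cycles is $O(N^{1+\gamma})$.

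For the last assertion, take $\gamma=1$, $r\ge2/\eta$, and $N$ of order $\varepsilon^{-1/r}$. ∎

**Remark 4.7.** Parts (a) and (c) do not need exact roots.

In (P), enclose each root in an interval of length $N^{-2r-1}$, using bisection with Sturm sequences. On that interval set the control equal to a fixed point of $\mathcal C$. This preserves admissibility and (20), and it adds $O(N^{-r})$ to the error.

In (C1) it suffices to find endpoints with $\lambda/2\le E\le\lambda$. Bisection does this, since $E$ is Lipschitz in the endpoint for bounded $v$. The factor 3 in (7) becomes $1+\sqrt8<4$, which (6) still allows. Each of these searches takes $O(\log N)$ operations.

## 5. Examples

The following examples explain the need for free knots and for a restriction on the constraint set. In all of them

$$T=1,\qquad b=1,\qquad\sigma=0,\qquad k=0,\qquad\ell(x,a)=\tfrac12|a-w(x)|^2.$$

Then $x_t=t$, $J'(u)=u-w$, and $u^*=P_{\mathcal C}w$. Condition (3) holds with $c=1$, and Assumption 2.1 holds for each $w$ below.

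**Example 1 (infinitely many switching points).** Let $\mathcal C=[0,1]$ and $w(t)=e^{-1/t^2}\sin(1/t)$, with $w(0)=0$. Then $u^*=\max(w,0)$ has infinitely many kinks. Theorem 4.6 applies with every $r$.

**Example 2 (uniform grids).** Let $\mathcal C=[0,1]$ and $w(t)=t-\frac13$. If $3\nmid N$, the kink of $u^*$ lies at relative position $\frac13$ or $\frac23$ in a cell of the uniform grid. By scaling, every polynomial of degree at most $n$ has $L^2$ error at least $c_nN^{-3/2}$ on that cell, with $c_n>0$. So no fixed degree gives an order above $3/2$ on uniform grids.

**Example 3 (general convex constraints).** Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge4$ put

$$\phi_j=1/\log j,\qquad a_j=e^{\mathrm i\phi_j},\qquad\alpha_j=\phi_j-\phi_{j+1}\asymp\frac1{j\log^2j}.$$

The numbers $\alpha_j$ decrease. Let $\mathcal C$ be the closed convex hull of the $a_j$, and let $w(t)=2e^{\mathrm it}$.

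Suppose that $|s|\le\alpha_j/4$ and $\psi=\phi_l-\phi_j$ with $l\ne j$. Then $|s|\le|\psi|/4$, and

$$(w(\phi_j+s)-a_j)\cdot(a_l-a_j)=2\sin\tfrac\psi2\Big(\sin\tfrac\psi2-2\sin\big(\tfrac\psi2-s\big)\Big)\le0.$$

Hence $u^*(t)=a_j$ for $|t-\phi_j|\le\alpha_j/4$.

On $I_j=[\phi_{j+1},\phi_j]$, the control thus equals $a_{j+1}$ and $a_j$ on two subintervals of length comparable to $\alpha_j$. Also $|a_j-a_{j+1}|\asymp\alpha_j$. For polynomials of degree at most $n$, the $L^2$ norms on these subintervals and on $I_j$ are uniformly equivalent. So every such polynomial $g$ satisfies

$$\|u^*-g\|^2_{L^2(I_j)}\ge c_n\alpha_j^3.$$

A function $g$ with $N\ge2$ such pieces is a single polynomial on at least $N$ of the intervals $I_4,\dots,I_{2N+3}$. Therefore

$$\|u^*-g\|\ge c_n'N^{-1}(\log N)^{-3}.$$

Thus Theorem 4.3 and Theorem 4.6(a) fail for general compact convex sets whenever $r\geq 2$.

## 6. Conclusion

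For smooth SOCPs with deterministic controls in a polytope, and under condition (3), the first order estimate of [7] can be replaced by an estimate of any order at almost linear cost. No information on the switching points is required.

The result is asymptotic. Its constants may grow quickly with $r$, $\kappa$, and the dimensions, and we have not tested the method numerically. Like the main theorem of [7], it does not cover feedback controls.
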